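\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Pe}{\mathit{Pe}}

\title{\LARGE \bf
A Short Proof of the Optimal Positive Boundary Feedback Theorem for a Linear Axial Dispersion Tubular Reactor
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
An isothermal axial dispersion tubular reactor with linear kinetics is studied under proportional inlet feedback. Piengeon and Winkin found the smallest nonnegative gain for which the closed loop is positive, is exponentially stable, and decays no faster than a prescribed rate. We give a short proof of their theorem, for all positive values of the parameters. The decay rate is chosen first, and the gain is read off from one explicit positive function. A single integration by parts then yields both positivity and the exact growth bound, and the optimal gain, when nonzero, is given by one formula. As a complement, we show that their observer-based loop is positive exactly when the feedback gain is nonnegative and the observer gain is nonpositive, as they predicted from a discretization.
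\end{abstract}

\section{INTRODUCTION}
A feedback law for a chemical reactor is physically meaningful only if the concentrations that it prescribes and produces are nonnegative. For a tubular reactor, this means that the closed-loop semigroup must be positive, in addition to having the desired growth bound.

Both properties are well understood for the uncontrolled axial dispersion model; see \cite{Winkin2000,Laabissi2001}. Yevgenieva, Zuyev, Prieur and Benner \cite[Lemma 3.3]{Yevgenieva2026} described how the principal eigenvalue depends on a proportional inlet gain, by means of the Rayleigh quotient and the characteristic equations. Building on that work, Piengeon and Winkin \cite[Theorem 1]{PW} solved a minimal gain problem under positivity and decay rate constraints. Their proof identifies the growth bound with the largest eigenvalue, uses its continuity and monotonicity, and determines the dominant characteristic root in five regimes of the gain. Positivity is obtained separately, by adapting \cite[Lemma 5.1]{Laabissi2001}.

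The purpose of this paper is to prove that theorem more simply. We compute the gain $K(\lambda)$ for which a given number $\lambda$ is an eigenvalue with a positive eigenfunction. One inequality shows that, for this gain, the semigroup is positive and has growth bound $\lambda$. Hence $K$ is injective and, being continuous, it is monotone. No eigenfunction expansion, variational principle, compactness argument or comparison of characteristic roots is needed.

The ingredients are classical, and our contribution is to combine them for this problem. Division by a positive solution is Jacobi's substitution, also called the ground state transform; see \cite[Chapter 4]{Davies1989}. Testing against the positive part is the idea behind the dispersive operators of Phillips \cite{Phillips1962}. Expressing a Robin parameter in terms of the eigenvalue is customary for the Laplacian on an interval; see \cite{BFK2017} and \cite[Section 5]{Laugesen2019}.

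Section~\ref{section:model} recalls the problem, and Section~\ref{section:optimal} contains the whole proof of the main theorem. Section~\ref{section:observer} is a complement: using standard facts on sesquilinear forms, it recovers the observer result \cite[Theorem 2]{PW} and proves the sign conditions conjectured in \cite[Section V]{PW}. Section~\ref{section:example} gives an example and Section~\ref{section:conclusion} concludes.

As for notation, $\mathrm{L}^2$, $\mathrm{H}^1$ and $\mathrm{H}^2$ are the Lebesgue and Sobolev spaces of real functions on $(0,1)$, a prime denotes the spatial derivative, and $f^{\pm}:=\max(\pm f,0)$. Recall that if $f\in\mathrm{H}^1$, then $f^+\in\mathrm{H}^1$ and $(f^+)'=\mathbf{1}_{\{f>0\}}f'$.

\section{MODEL AND PROBLEM FORMULATION}\label{section:model}
Fix a Peclet number $\Pe>0$ and a Damk\"ohler number $r>0$. The reactant concentration $c(\zeta,\tau)$, where $\zeta\in[0,1]$ and $\tau\geq0$, obeys
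\begin{equation}\label{eq:system}
    \frac{\partial c}{\partial\tau}=Lc:=\frac{1}{\Pe}c''-c'-rc,
\end{equation}
with the Danckwerts conditions
\begin{equation}\label{eq:bc}
    c'(0)=\Pe\,(c(0)-c_{in}),\qquad c'(1)=0.
\end{equation}
Under the feedback $c_{in}(\tau)=\kappa c(0,\tau)$, $\kappa\in\mathbb{R}$, the dynamics is governed by the restriction $A_\kappa$ of $L$ to
\begin{equation*}
    D(A_\kappa)=\{c\in\mathrm{H}^2: c'(0)=\Pe(1-\kappa)c(0),\ c'(1)=0\}.
\end{equation*}
The operator $A_\kappa$ generates a $C_0$-semigroup $T_\kappa$ on $\mathrm{L}^2$. This standard fact is part of the setting of \cite{PW}, and it is also reproved in Remark~\ref{remark:generation}. The semigroup is called positive if it preserves nonnegative functions. Its growth bound is
\begin{equation*}
    \omega_0(\kappa):=\lim_{\tau\to\infty}\tau^{-1}\log\|T_\kappa(\tau)\|.
\end{equation*}
For $\alpha>0$, the problem $\mathbf{P}_\alpha$ of \cite{PW} reads
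\begin{subequations}\label{eq:problem}
\begin{align}
    \min_{\kappa\in\mathbb{R}}\quad&\kappa^2,\\
    \text{s.t.}\quad&-\alpha\leq\omega_0(\kappa)<0,\\
    &T_\kappa\text{ is positive},\label{eq:problem_positive}\\
    &\kappa\geq0.
\end{align}
\end{subequations}
Equivalent norms give the same growth bound. We may therefore equip $\mathrm{L}^2$, as in \cite{Yevgenieva2026}, with the weighted inner product
\begin{equation*}
    \langle f,g\rangle:=\int_0^1 wfg\,{\rm d}\zeta,\qquad w(\zeta):=e^{-\Pe\,\zeta},
\end{equation*}
and its norm $\|\cdot\|$. The weight is chosen so that
\begin{equation}\label{eq:divergence}
    \Pe\,w\,(L+r)c=(wc')'.
\end{equation}

\section{OPTIMAL FEEDBACK}\label{section:optimal}
We first show that one positive eigenfunction settles both positivity and the growth bound.

\medskip
\begin{lemma}\label{lemma:eigenfunction}
    Suppose that $\varphi\in D(A_\kappa)$ is strictly positive on $[0,1]$ and that $A_\kappa\varphi=\lambda\varphi$. Then $T_\kappa$ is positive and $\omega_0(\kappa)=\lambda$.
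\end{lemma}
\begin{proof}
    Let $c\in D(A_\kappa)$ and $u:=c/\varphi$. By \eqref{eq:divergence},
    \begin{equation*}
        \Pe\,w\varphi\,(A_\kappa-\lambda)c=\varphi(wc')'-c(w\varphi')'=(w\varphi^2u')'.
    \end{equation*}
    The function $\varphi^2u'=\varphi c'-c\varphi'$ vanishes at $0$ and at $1$, because $c$ and $\varphi$ satisfy the same boundary conditions. Multiplying by $u^+=c^+/\varphi$ and integrating by parts gives
    \begin{equation}\label{eq:key}
        \langle(A_\kappa-\lambda)c,c^+\rangle
        =-\frac{1}{\Pe}\int_{\{u>0\}}w\varphi^2(u')^2\,{\rm d}\zeta\leq0.
    \end{equation}
    The functional $c\mapsto\|c^+\|^2$ is differentiable on $\mathrm{L}^2$, with gradient $2c^+$. So, along $c(\tau)=T_\kappa(\tau)f$ with $f\in D(A_\kappa)$,
    \begin{equation*}
        \frac{{\rm d}}{{\rm d}\tau}\|c^+\|^2=2\langle A_\kappa c,c^+\rangle\leq2\lambda\|c^+\|^2.
    \end{equation*}
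    By integration and the density of $D(A_\kappa)$,
    \begin{equation}\label{eq:estimate}
        \|(T_\kappa(\tau)f)^+\|^2\leq e^{2\lambda\tau}\|f^+\|^2,\qquad f\in\mathrm{L}^2.
    \end{equation}
    If $f\leq0$, the right-hand side is zero, so $T_\kappa$ is positive. Adding \eqref{eq:estimate} for $f$ and for $-f$ gives $\|T_\kappa(\tau)\|\leq e^{\lambda\tau}$. Equality holds, since $T_\kappa(\tau)\varphi=e^{\lambda\tau}\varphi$.
\end{proof}
\medskip

To construct such eigenfunctions, set $h:=\Pe/2$ and, for $\lambda\in\mathbb{R}$,
\begin{equation}\label{eq:psi}
    \begin{aligned}
    \mu^2&:=h^2+\Pe\,(r+\lambda),\\
    \psi_\lambda(x)&:=\cosh(\mu x)+h\,\frac{\sinh(\mu x)}{\mu}.
    \end{aligned}
\end{equation}
This is the solution of $\psi''=\mu^2\psi$ with $\psi(0)=1$ and $\psi'(0)=h$. It is an everywhere convergent power series in $\mu^2$ and $x$. Thus $\psi_\lambda(x)$ and $\psi_\lambda'(x)$ are real and continuous in $(\lambda,x)$, whether $\mu$ is real, zero or imaginary. Whenever $\psi_\lambda(1)\neq0$, define
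\begin{equation}\label{eq:K}
    \begin{aligned}
    K(\lambda)&:=\frac12+\frac{\psi_\lambda'(1)}{\Pe\,\psi_\lambda(1)}\\
    &\phantom{:}=\frac12+\frac{\mu\sinh\mu+h\cosh\mu}{\Pe\,(\cosh\mu+h\mu^{-1}\sinh\mu)}.
    \end{aligned}
\end{equation}

\begin{lemma}\label{lemma:inverse}
    There is $\lambda_*<-r$ such that $K$ is an increasing bijection from $(\lambda_*,\infty)$ onto $\mathbb{R}$, with inverse $\omega_0$. Moreover, $T_\kappa$ is positive for every $\kappa\in\mathbb{R}$.
\end{lemma}
\begin{proof}
    The continuous function $\lambda\mapsto\min_{[0,1]}\psi_\lambda$ equals $1$ when $\mu^2\geq0$, in particular for $\lambda\geq-r$. It is negative when $\mu=i\pi$, since then $\psi_\lambda(1)=-1$. Let $\lambda_*<-r$ be its largest zero. For $\lambda>\lambda_*$ we have $\psi_\lambda>0$ on $[0,1]$, so $K$ is continuous on $(\lambda_*,\infty)$.

    The function $\psi_{\lambda_*}$ has minimum $0$ on $[0,1]$ and equals $1$ at $0$. It has no double zero, by uniqueness for its differential equation. Hence the minimum is attained at $x=1$, and $\psi_{\lambda_*}'(1)<0$. It follows that $K(\lambda)\to-\infty$ as $\lambda\downarrow\lambda_*$. Also, $K(\lambda)\sim\mu/\Pe\to\infty$ as $\lambda\to\infty$ (with $\mu>0$). So $K$ maps $(\lambda_*,\infty)$ onto $\mathbb{R}$.

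    For $\lambda>\lambda_*$, put $\varphi(\zeta):=e^{h\zeta}\psi_\lambda(1-\zeta)>0$. Then $\varphi'(1)=0$ and
    \begin{align*}
        \varphi''-\Pe\,\varphi'&=(\mu^2-h^2)\varphi=\Pe\,(r+\lambda)\varphi,\\
        \frac{\varphi'(0)}{\varphi(0)}&=h-\frac{\psi_\lambda'(1)}{\psi_\lambda(1)}=\Pe\,(1-K(\lambda)).
    \end{align*}
    Thus Lemma~\ref{lemma:eigenfunction} applies with $\kappa=K(\lambda)$: the semigroup $T_{K(\lambda)}$ is positive and
    \begin{equation*}
        \omega_0(K(\lambda))=\lambda.
    \end{equation*}
    In particular, $K$ is injective on $(\lambda_*,\infty)$. Being continuous, it is strictly monotone, and its limits show that it is increasing.
\end{proof}
\medskip

We can now prove \cite[Theorem 1]{PW}, together with the value of the optimal gain. Write $\kappa_0:=K(0)$.

\medskip
\begin{theorem}\label{theorem:main}
    For all $\Pe,r,\alpha>0$, the problem $\mathbf{P}_\alpha$ is feasible and has exactly one solution, namely
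    \begin{equation*}
        \kappa^*=\begin{cases}
            \kappa_\alpha,&\text{if }\alpha\leq-\omega_0(0),\\
            0,&\text{otherwise.}
        \end{cases}
    \end{equation*}
    In the first case, $\kappa_\alpha:=K(-\alpha)$ is the unique real gain with $\omega_0(\kappa_\alpha)=-\alpha$. In both cases, the feasible set is $[\kappa^*,\kappa_0)$.
\end{theorem}
\begin{proof}
    By Lemma~\ref{lemma:inverse}, the constraint \eqref{eq:problem_positive} always holds, and $\omega_0(\kappa)<0$ is equivalent to $\kappa<\kappa_0$. Since $\psi_{-r}(x)=e^{hx}$, we have $\kappa_0>K(-r)=1$.

    If $\alpha\leq-\omega_0(0)$, then $\lambda_*<\omega_0(0)\leq-\alpha<0$. Hence $\kappa_\alpha=K(-\alpha)$ lies in $[0,\kappa_0)$ and is the only gain with growth bound $-\alpha$, and $\omega_0(\kappa)\geq-\alpha$ is equivalent to $\kappa\geq\kappa_\alpha$. If $\alpha>-\omega_0(0)$, then $\omega_0(\kappa)>-\alpha$ for every $\kappa\geq0$.

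    The feasible set is therefore the nonempty interval $[\kappa^*,\kappa_0)\subset[0,\infty)$, on which $\kappa^2$ is minimal only at $\kappa^*$.
\end{proof}
\medskip

\begin{remark}\label{remark:formulas}
    The five expressions for $\kappa_\alpha$ in \cite[Remark 2]{PW} are the forms taken by \eqref{eq:K} for imaginary $\mu$, $\mu=i\pi/2$, $\mu=0$, real $\mu$, and $\mu=h$. Our $\kappa_0$ is also the threshold of \cite{PW}. Indeed, for $\lambda=0$ and $a_\pm:=h\pm\mu$, the eigenfunction $\varphi$ is a multiple of $a_+e^{a_-(\zeta-1)}-a_-e^{a_+(\zeta-1)}$, so that
    \begin{equation*}
        \kappa_0=1-\frac{a_+a_-}{\Pe}\,\frac{e^{-a_-}-e^{-a_+}}{a_+e^{-a_-}-a_-e^{-a_+}}.
    \end{equation*}
\end{remark}
\medskip

\begin{remark}\label{remark:generation}
    The existence of $T_\kappa$ needs no spectral theory either. The construction of $\varphi$, the surjectivity of $K$ and the inequality \eqref{eq:key} do not use the semigroup. Adding \eqref{eq:key} for $c$ and $-c$ shows that the densely defined operator $B:=A_{K(\lambda)}-\lambda$ satisfies $\langle Bc,c\rangle\leq0$. Hence $I-B$ is injective. It is then onto, because solving $(I-B)c=f$ reduces to a $2\times2$ linear system for the two integration constants. These are the hypotheses of the Lumer--Phillips theorem \cite[Theorem II.3.15]{EN2000}, so $B$ generates a contraction $C_0$-semigroup.
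\end{remark}

\section{OBSERVER-BASED FEEDBACK}\label{section:observer}
When only the outlet concentration is measured, \cite{PW} uses the feedback $c_{in}(\tau)=\kappa\tilde c(0,\tau)$. The estimate $\tilde c$ is a copy of \eqref{eq:system}--\eqref{eq:bc}, corrected at the outlet with a gain $\gamma\in\mathbb{R}$. The $(c,\tilde c)$-dynamics is governed by $\mathcal{A}(c,\tilde c):=(Lc,L\tilde c)$, defined on the pairs in $\mathrm{H}^2\times\mathrm{H}^2$ such that
\begin{equation}\label{eq:observer_bc}
    \begin{aligned}
        c'(0)&=\Pe\,(c(0)-\kappa\tilde c(0)),\qquad c'(1)=0,\\
        \tilde c'(0)&=\Pe\,(1-\kappa)\tilde c(0),\\
        \tilde c'(1)&=\Pe\,\gamma\,(\tilde c(1)-c(1)).
    \end{aligned}
\end{equation}

We use two standard facts, in this section only. Let $V$ be a Hilbert space that is densely and compactly embedded in a real $L^2$-space $H$. Let $a$ be a bounded bilinear form on $V$ such that $a(X,X)+M\|X\|_H^2\geq\delta\|X\|_V^2$ for some $M,\delta>0$. Define the operator $G$ by $\langle GX,Y\rangle_H=-a(X,Y)$ for all $Y\in V$.
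\begin{itemize}
    \item[(F1)] $G$ has compact resolvent and generates an analytic $C_0$-semigroup \cite[Theorem 1.52]{Ouhabaz2005}. The growth bound is therefore the supremum of the real parts of the complex eigenvalues of $G$ \cite[Corollary IV.3.12]{EN2000}.
    \item[(F2)] This semigroup is positive if, and only if, $X^+\in V$ and $a(X^+,X^-)\leq0$ for every $X\in V$ (the Beurling--Deny criterion, \cite[Theorem 2.6]{Ouhabaz2005}).
\end{itemize}
Our use of (F2) follows its application to coupled systems in \cite{CM2007} and to nonlocal Robin conditions in \cite[Proposition 2.5]{GM2024}.

\medskip
\begin{theorem}\label{theorem:observer}
    For all $\kappa,\gamma\in\mathbb{R}$, the operator $\mathcal{A}$ generates a $C_0$-semigroup $S$ on $\mathrm{L}^2\times\mathrm{L}^2$. Furthermore:
    \begin{itemize}
        \item[(i)] $S$ is positive if, and only if, $\kappa\geq0$ and $\gamma\leq0$;
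        \item[(ii)] $S$ is exponentially stable if, and only if, $\kappa<\kappa_0$ and $\gamma<\kappa_0$.
    \end{itemize}
\end{theorem}
\begin{proof}
    For $X=(c,\tilde c)$ and $Y=(v,\tilde v)$ in $V:=\mathrm{H}^1\times\mathrm{H}^1$, let
    \begin{align*}
        a(X,Y):={}&\Pe^{-1}\langle X',Y'\rangle+r\langle X,Y\rangle\\
        &+(c(0)-\kappa\tilde c(0))v(0)+(1-\kappa)\tilde c(0)\tilde v(0)\\
        &+\gamma e^{-\Pe}(c(1)-\tilde c(1))\tilde v(1),
    \end{align*}
    with the weighted inner product in each component. The assumptions on $a$ follow from the inequality $\max|f|^2\leq\varepsilon\|f'\|^2+C_\varepsilon\|f\|^2$, valid on $\mathrm{H}^1$ for every $\varepsilon>0$. Integration by parts with \eqref{eq:divergence} shows that $G=\mathcal{A}$, with the boundary conditions \eqref{eq:observer_bc}. So (F1) provides $S$.

    (i) The terms that pair the positive and negative parts of the same component vanish, which leaves
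    \begin{equation*}
        a(X^+,X^-)=-\kappa\,\tilde c^+(0)c^-(0)+\gamma e^{-\Pe}c^+(1)\tilde c^-(1).
    \end{equation*}
    This is nonpositive if $\kappa\geq0$ and $\gamma\leq0$. It equals $-\kappa$ for $X=(\zeta-1,1-\zeta)$ and $\gamma e^{-\Pe}$ for $X=(\zeta,-\zeta)$. The claim follows from (F2).

    (ii) Define the bounded operators
    \begin{equation*}
        Jc:=(c,c),\qquad (QX)(\zeta):=e^{\Pe\,\zeta}(\tilde c-c)(1-\zeta).
    \end{equation*}
    Direct differentiation and \eqref{eq:observer_bc} show that $J$ maps $D(A_\kappa)$ onto $D(\mathcal{A})\cap\ker Q$ with $\mathcal{A}J=JA_\kappa$, and that $Q$ maps $D(\mathcal{A})$ into $D(A_\gamma)$ with $Q\mathcal{A}=A_\gamma Q$. Hence $S(\tau)J=JT_\kappa(\tau)$ and $QS(\tau)=T_\gamma(\tau)Q$. Since $J$ has a bounded left inverse and $Q$ has a bounded right inverse, the growth bound of $S$ is at least $m:=\max(\omega_0(\kappa),\omega_0(\gamma))$.

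    Conversely, let $\mathcal{A}X=sX$ with $s\in\mathbb{C}$ and $X\neq0$. If $QX\neq0$, then $s$ is an eigenvalue of $A_\gamma$. Otherwise $X=Jc$, and $s$ is an eigenvalue of $A_\kappa$. In both cases $\operatorname{Re}s\leq m$. By (F1), the growth bound of $S$ equals $m$, and Lemma~\ref{lemma:inverse} gives the claim.
\end{proof}
\medskip

\begin{remark}
    Theorem~\ref{theorem:observer} contains \cite[Theorem 2]{PW}, without the assumption $\kappa\neq\gamma$ made there. Indeed, stability is stated in \cite{PW} for $(c,\tilde c-c)$, which is a boundedly invertible change of variables. Positivity is stated there for an auxiliary diffusion system, obtained by multiplying $(c,\tilde c)$ by the positive factor $e^{-h\zeta+(\Pe/4+r)\tau}$. In addition, the loop is both positive and exponentially stable exactly when $0\leq\kappa<\kappa_0$ and $\gamma\leq0$, as conjectured in \cite[Section V]{PW}.
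\end{remark}

\section{NUMERICAL EXAMPLE}\label{section:example}
Take $\Pe=2$ and $r=1$, as in \cite{PW}. Then $h=1$, and $\mu^2=3-2\alpha$ at $\lambda=-\alpha$. Formula \eqref{eq:K} gives $\kappa_0\approx1.3516$, the value reported there, and $\omega_0(0)\approx-2.354$. Some optimal gains, rounded to three decimals, are listed below.
\begin{center}
\begin{tabular}{c|ccccc}
    $\alpha$ & $0.5$ & $1$ & $1.5$ & $2$ & $2.5$\\ \hline
    $\kappa^*$ & $1.193$ & $1$ & $0.75$ & $0.391$ & $0$
\end{tabular}
\end{center}

\section{CONCLUDING REMARKS}\label{section:conclusion}
The optimal feedback theorem of \cite{PW} follows from the inequality \eqref{eq:key} and the intermediate value theorem applied to the explicit function $K$. The same function gives the optimal gain and the stability threshold, and that threshold also governs the observer-based loop. These results concern linear kinetics; nonlinear and nonisothermal reactors are not addressed here.

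\end{document}
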